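# REDUCED BACKWARD PASSES FOR PROJECTION LAYERS WITHOUT TRANSVERSALITY OR STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

The active-set projection layer (ASPL) differentiates the projection onto an intersection of two sets by one reduced linear solve. Its correctness was proved under partial smoothness, strict complementarity, transversality, and nonsingularity of the reduced matrix. We replace the last two hypotheses by a necessary and sufficient condition on the curvatures of the active manifolds. We then show that the last three can all be dropped at almost every input: every choice of multipliers gives the true Jacobian, from a solve of the same size. The sets need not be semialgebraic or definable. Without partial smoothness, the formula remains correct almost everywhere for convex sets when the reduced matrix has corank one, and it can fail on a set of positive measure at corank two. For a forward pass with residual $\rho$ on $C^3$ manifolds, a damped solve has error $O(\rho)$ at almost every input. Uniformly over convex sets with bounded $C^k$ pieces, its error is $O(\rho^{1-2/k})$ outside a set of small volume, with no dependence on margins or angles. This exponent is optimal.

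## 1 Introduction

A network can be made to respect hard constraints by ending it with a projection. For a raw output $y\in\mathbb R^d$ and two closed sets that are easy to project onto, the layer returns

$$\bar y=\Pi_C(y)=\arg\min_{z\in C}\tfrac12|z-y|^2,\qquad C=C_1\cap C_2 .$$

Training requires the Jacobian $D\Pi_C(y)$. Theorem 1 of the ASPL paper (Anonymous, 2027) expresses it through the Jacobians $P,Q$ of the two block projections and a scaling parameter $t\in(0,1]$:

$$D\Pi_C(y)=tPK_t^{-1}Q,\qquad K_t=P+Q(tI-P). \tag{1}$$

It also reduces (1) to a solve of size $d_N=\operatorname{rank}(I-Q)$. Its hypotheses are positive reach (A), partial smoothness of the blocks (B), strict complementarity together with transversality (C), and nonsingularity (D). Degenerate solutions are left open there.

Perturbing the input does not remove degeneracy. Write the doubly stochastic $m\times m$ matrices, $m\ge2$, as an affine space intersected with an orthant. At a vertex the two normal spaces have dimensions $2m-1$ and $m^2-m$. Hence (C) and (D) fail on an open set of inputs.

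Earlier work falls into three groups.

* The first assumes regularity at the solution. The conic reduction of F. Yang et al. (2026) needs nondegeneracy and strict complementarity. The results of Bolte et al. (2021) and Blondel et al. (2022) need invertibility. The regularized derivative of Zuliani et al. (2025) is shown to be the true one in the nondegenerate case.
* The second allows dependent constraints of constant rank (Ralph & Dempe, 1995) or of polyhedral type (Z. Yang et al., 2026).
* The third uses definability or semismoothness to obtain generalized derivatives (Schechtman, 2024; Gfrerer & Outrata, 2024; Bolte et al., 2026).

An intersection of two smooth convex sets can lack all of these properties (Section 4). We need no assumption on the rank, because the inputs can be sorted into countably many sets on each of which the rank is constant. Our contributions are:

**(C1) An exact criterion (Theorem 1).** Under strict complementarity and an error bound, the reduced solve is correct if and only if the active manifolds osculate. This contains the ASPL theorem and shows that its hypothesis (D), for a given context, is redundant.

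**(C2) Removal of (C) and (D) (Theorem 2).** Under (A) and (B), the solve is correct for all multipliers at almost every input. It also obeys the chain rule along every absolutely continuous curve.

**(C3) The role of (B) (Theorem 3).** For arbitrary convex blocks, we find the exact corank at which almost-everywhere correctness breaks down.

**(C4) Inexact forward passes (Theorems 4 and 5).** We prove a linear error bound for each fixed problem and the optimal exponent for bounds that are uniform across problems.

## 2 Proposed Framework

Throughout, $n=y-\bar y$, and $|\cdot|$ is the Euclidean or operator norm. Proofs are in the appendix.

### 2.1 Solver states and the reduced solve

**Definition 1 (State and split).** Let $M_1,M_2\subseteq\mathbb R^d$ be $C^2$ submanifolds. A *state* on $(M_1,M_2)$ consists of points $p_i\in M_i$ and vectors $n_i$ normal to $M_i$ at $p_i$. Its *residual* is

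$$|p_1-p_2|+|p_1+n_1+n_2-y|.$$

A *split* is a state with $p_1=p_2=\bar y$ and $n_1+n_2=n$.

Let $T_i$ and $\mathrm{II}_i$ be the tangent space and the second fundamental form of $M_i$ at $p_i$. Let $H_i$ be the symmetric matrix that vanishes on $T_i^\perp$ and satisfies $\langle v,H_iv\rangle=-\langle n_i,\mathrm{II}_i(v,v)\rangle$ on $T_i$. Put

$$P=(I+H_1)^{-1}\Pi_{T_1},\qquad Q=(I+tH_2)^{-1}\Pi_{T_2}. \tag{2}$$

Whenever (2) is used, $I+H_1$ and $I+tH_2$ are understood to be positive definite. Under the ASPL hypotheses this holds, and (2) gives the matrices in (1). If the blocks are convex, $M_i\subseteq C_i$ and $n_i\in N_{C_i}(p_i)$, then $H_i\succeq0$ and we take $t=1$.

Let $N$ be the orthogonal projector onto $\operatorname{range}(I-Q)$, and write $X_{NN}$ for the compression of $X$ to that space. Given a cotangent $c$ and a damping $\epsilon\ge0$, the backward pass finds $b\in\operatorname{range}N$ with

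$$S_\epsilon b=NPc,\qquad S_\epsilon=P_{NN}+tQ_{NN}(I-Q_{NN})^{-1}+\epsilon I, \tag{3}$$

and returns $J_\epsilon c=P(c-b)$. This is one symmetric $d_N\times d_N$ system.

We say that $J_\epsilon$ is *defined* if (3) is solvable for every $c$. By symmetry, every solution then gives the same output, and $J_\epsilon=P-PNS_\epsilon^{+}NP$. For convex blocks $S_\epsilon\succeq P_{NN}\succeq0$, so $J_\epsilon$ is always defined.

At a split, put

$$T=T_1\cap T_2,\qquad W=\Pi_T(I+H_1+H_2)|_T .$$

By Lemma 1 in the appendix, $J_0$ is defined exactly when $W$ is invertible, and then $J_0=W^{-1}\Pi_T$.

**Definition 2 (Validity and osculation).** The pair $(M_1,M_2)$ is *valid at $y$* if it has a split, $\Pi_C$ is differentiable at $y$, and every split has $W$ invertible and $D\Pi_C(y)=W^{-1}\Pi_T$. The manifolds *osculate* at $\bar y$ if

$$\mathrm{II}_1(v,v)-\mathrm{II}_2(v,v)\in T_1+T_2\qquad\text{for all }v\in T. \tag{4}$$

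Condition (4) can be checked by linear algebra at the single point $\bar y$.

### 2.2 Implicit differentiation without transversality

**Assumption A (Positive reach).** The set $C$ has reach $R\in(0,\infty]$, and $y$ lies in $U=\{\operatorname{dist}(\cdot,C)<R\}$.

**Assumption B (Partial smoothness).** Each $C_i$ is prox-regular and partly smooth at $\bar y$ relative to a $C^2$ manifold $M_i$, its active manifold.

Call a split on the active manifolds *strict* if $n_i\in\operatorname{ri}N_{C_i}(\bar y)$ and $|n_1|$ and $t|n_2|$ are below the prox-regularity radii of the blocks (Appendix A1.1). These radii are infinite for convex blocks.

**Assumption C′ (Strict split and error bound).** A strict split exists, and $\operatorname{dist}(z,C)\le L\max_i\operatorname{dist}(z,C_i)$ for some $L$ and all $z$ near $\bar y$.

**Theorem 1 (Exact criterion).** *Under Assumptions A, B and C′, the following are equivalent.*

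1. *The active manifolds osculate at $\bar y$.*
2. *The active manifolds are valid at $y$.*
3. *The derivative $D\Pi_C(y)$ exists and equals $J_0$ for at least one strict split.*

Hypothesis (C) of ASPL implies C′. It provides a strict split by the normal-cone sum rule, and it gives the error bound through $N_{C_1}(\bar y)\cap-N_{C_2}(\bar y)=\{0\}$ (Rockafellar & Wets, 1998). It also says that $T_1+T_2=\mathbb R^d$, which makes (4) vacuous. Lemma 1 then shows that $K_t$ is invertible and recovers (1).

The next result needs neither C′ nor (4) as a hypothesis.

**Theorem 2 (Validity almost everywhere).** *Let $C$ have positive reach, and let $\mathfrak M$ be any countable family of $C^2$ manifolds.*

*(a) For almost every $y\in U$, every pair from $\mathfrak M$ that has a split is valid at $y$.*

*(b) Let $y(\tau)$ be an absolutely continuous curve in $U$. For almost every $\tau$, and for every split on a pair from $\mathfrak M$ at which $J_0$ is defined,*

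$$\tfrac{d}{d\tau}\Pi_C(y(\tau))=J_0\,\dot y(\tau).$$

*(c) There is a countable family containing a representative of every active manifold germ of $C_1$ and $C_2$. Hence, at almost every input satisfying Assumptions A and B, every split on the active manifolds gives $J_0=D\Pi_C(y)$.*

The matrix $S_0$ may have any corank, and the normals may lie on the relative boundaries of their cones. The exceptional null set is the same for all solvers.

### 2.3 Blocks that are not partly smooth

Now let $C_1,C_2$ be arbitrary closed convex sets, and take $t=1$. Call a decomposition $n=n_1+n_2$ with $n_i\in N_{C_i}(\bar y)$ a *differentiable split* if

$$P=D\Pi_{C_1}(\bar y+n_1),\qquad Q=D\Pi_{C_2}(\bar y+n_2)$$

exist. These matrices are symmetric with spectrum in $[0,1]$, so (3) defines $J_0$. The *corank* of the split is $\dim\ker S_0=\dim(\ker P\cap\ker Q)$.

**Theorem 3 (Corank threshold).**

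*(a) If $y$ has a differentiable split of corank zero, then $D\Pi_C(y)$ exists and equals $J_0$.*

*(b) For almost every $y$, the same holds for all differentiable splits of corank one.*

*(c) There are a plane $C_1\subset\mathbb R^4$, a closed convex set $C_2$ whose interior meets $C_1$, and a nonempty open set of inputs with the following property. At almost every one of these inputs the split is unique, is differentiable, has corank two, and gives $J_0\ne D\Pi_C(y)$.*

So Assumption B cannot be weakened to differentiability of the block projections, even under Slater's condition.

## 3 Inexact Forward Passes

Without transversality, $J_0$ is discontinuous in the state (Example 2). Setting the damping equal to the residual repairs this.

**Theorem 4 (One context).** *Let $(M_1,M_2)$ be valid at $y$, and fix $\Lambda>0$. Let $\omega$ be a modulus of continuity for the second derivatives of local defining maps of $M_1,M_2$. There are $L,\delta_0>0$ such that every state with $|p_i-\bar y|\le\delta_0$, $|n_i|\le\Lambda$ and residual $\rho\le\delta_0$ has $J_\rho$ defined and*

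$$|J_\rho-D\Pi_C(y)|\le L\big(\rho+\omega(L\rho)\big).$$

For $C^3$ manifolds the error is $O(\rho)$. By Theorem 2, this applies at almost every input.

Suppose, for instance, that a solver moves among finitely many closed $C^3$ manifolds, such as spheres or affine hulls of faces. Suppose that its normals stay bounded, $p_i\to\bar y$ and $\rho\to0$. Every pair visited infinitely often then has a split. For almost every $y$ the error is therefore $O(\rho)$, even if the active set and the multipliers never settle.

The constant in Theorem 4 depends on the problem. The ASPL paper obtains uniformity across contexts by assuming a common margin and a common condition number. We next bound only the smoothness of the individual pieces and the size of the normals.

Fix integers $m$ and $k\ge3$, and a number $\Lambda\ge1$. Let $\mathfrak M$ consist of at most $m$ manifolds. Each is an open subset of the zero set of a $C^k$ map $g:\mathbb R^d\to\mathbb R^j$, $0\le j\le d$. The derivatives of $g$ of orders $1,\dots,k$ are bounded by $\Lambda$, and $Dg\,Dg^\top\succeq\Lambda^{-2}I$ on the manifold. Call a state on a pair from $\mathfrak M$ *bounded* if

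$$M_i\subseteq C_i,\qquad n_i\in N_{C_i}(p_i),\qquad |n_i|\le\Lambda .$$

**Theorem 5 (Across contexts).**

*(a) There is $L=L(d,m,k,\Lambda)$ with the following property. Take any closed convex $C_1,C_2$ that intersect, any such family $\mathfrak M$, any unit cube $Y$, and any $\rho,\eta\in(0,1]$. Outside a subset of $Y$ of volume at most $\eta$, every $y\in Y$ that has a bounded split satisfies*

$$|J_\rho-D\Pi_C(y)|\le L\eta^{-2}\rho^{1-2/k}$$

*for all bounded states of residual at most $\rho$.*

*(b) The exponent is optimal. For $d=2$ and suitable fixed $m,\Lambda$, there is $c>0$ such that the following holds for all small $\rho$. For every rule that computes a matrix from $(\rho,y,p_1,p_2,n_1,n_2,P,Q)$, there is an instance of (a) on which the rule has error at least $c\rho^{1-2/k}$ on a set of inputs of outer measure at least $c$.*

## 4 Examples

**Example 1 (The null set is needed).** Let $C_1$ be the unit disc, $C_2=\{z_1\le1\}$ and $y=(3,0)$. The split $n_1=n_2=(1,0)$ is strict and gives $J_0=\operatorname{diag}(0,\frac12)$. However, $D\Pi_C(y)=\operatorname{diag}(0,\frac13)$. The circle and its tangent line do not osculate.

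**Example 2 (Damping is needed).** Let both blocks be the unit disc, and let $|y|>1$. Then Theorem 1 applies, and $|D\Pi_C(y)|=1/|y|$. At nearby boundary points $p_1\ne p_2$ the tangent lines meet only in $0$. So $J_0=0$ there, however small the residual is.

**Example 3 (No conservative Jacobian).** Let $K\subset[0,1]$ be a Cantor set of positive measure. Choose $\gamma\in C^\infty(\mathbb R)$ with $|\gamma''|\le1$ that vanishes on $K$ and has a simple zero in every gap. Let $C_1,C_2$ be the epigraphs of $x^2$ and $x^2+\gamma(x)$.

Since $\gamma'=\gamma''=0$ on $K$, Theorem 1 gives $D\Pi_C(y)\ne0$ on the outer normal rays over $K$. These rays fill a set of positive measure. Each simple zero produces a corner of $C$, and with it an open wedge on which $D\Pi_C=0$. The wedges accumulate at every point of the rays.

A conservative Jacobian has closed graph and equals the derivative almost everywhere (Bolte & Pauwels, 2021). Hence this projection has none. Theorems 2, 4 and 5 still apply to it.

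## 5 Conclusion

For partly smooth blocks, the reduced backward pass is correct at almost every input that has a split, however the blocks meet. Damping makes it stable, with an optimal uniform exponent. The results do not cover inputs without multipliers. The constant in Theorem 5 is not explicit, and its smoothness hypothesis excludes states that approach the apex of a Lorentz cone along the curved boundary.

# Appendix

## A1 Addendum to Section 1: Preliminaries and Related Work

### A1.1 Standard facts

**(F1) Reach** (Federer, 1959, Theorem 4.8). Under Assumption A, $\Pi_C$ is locally Lipschitz on $U$, and $\langle n,z-\bar y\rangle\le|n|\,|z-\bar y|^2/(2R)$ for all $z\in C$.

**(F2) Identification** (Lewis, 2002; Hare & Lewis, 2004). Let $S$ be prox-regular and partly smooth at $p$ relative to $M$. Then $M\subseteq S$, and $N_S(p)$ spans the normal space of $M$. If $p_j\to p$ and $\nu_j\in N_S(p_j)$ tend to $\nu\in\operatorname{ri}N_S(p)$, then eventually $p_j\in M$.

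The *prox-regularity radius* at $p$ is the supremum of the $r$ such that $p\in\Pi_S(p+\nu)$ for all $\nu\in N_S(p)$ with $|\nu|\le r$. It is positive. If $\nu\in\operatorname{ri}N_S(p)$ is shorter than this radius, its curvature matrix satisfies $I+H\succ0$. Identification and the inverse function theorem on the normal bundle then show that $\Pi_S$ is a $C^1$ submersion into $M$ near $p+\nu$. Its derivative at $p+\nu$ is $(I+H)^{-1}\Pi_{T_M(p)}$.

**(F3) Local equations.** If $M_i=\{g_i=0\}$ locally, $Dg_i$ is onto, and $n_i=Dg_i(p_i)^\top\lambda_i$, then

$$H_i=\Pi_{T_i}\nabla^2(\lambda_i^\top g_i)(p_i)\,\Pi_{T_i}.$$

Put $g=(g_1,g_2)$ and $A=Dg(\bar y)$. Splits correspond to solutions of $A^\top\lambda=n$. For them, $T=\ker A$ and $W=\Pi_T\big(I+\nabla^2(\lambda^\top g)(\bar y)\big)|_T$.

**(F4) Density.** At almost every point of any subset of $\mathbb R^d$, its contingent cone is $\mathbb R^d$. This is Lebesgue's density theorem applied to the closure of the set.

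**(F5) Semialgebraic families** (van den Dries, 1998). Semialgebraic families admit semialgebraic selections. A semialgebraic map is $C^1$ near almost every point of its domain. In a fixed family of univariate functions, the number of intervals of continuity and monotonicity is bounded.

Let $f$ belong to a fixed family and map a subset of a cube of side $\ell$ into a ball of radius $\beta$. Integration along lines parallel to the edges gives $\int|Df|=O(\beta\ell^{d-1})$. By Markov's inequality,

$$|Df|\le\beta/(\eta\ell)\quad\text{outside a set of volume }O(\eta\ell^d). \tag{5}$$

### A1.2 Extended related work

Hang & Sarabi (2024) treat functions that are themselves partly smooth, a property that intersections can lose. For second-order regular constraints, Bonnans et al. (1998) give directional derivatives through a maximum over multipliers. In their setting, the criterion of Theorem 1 can also be deduced from that formula. Theorems 2–5 concern the solve for a single, arbitrary multiplier.

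Several tools below are borrowed. Lemma 2 is a form of the link between proximal maps and second epi-derivatives (Poliquin & Rockafellar, 1996). Theorem 3(a) uses the fixed-point argument of Halkin (1974). Theorem 3(c) adapts the idea of Whitney (1935), using a Koch curve with vanishing angles (see David & Toro, 1999). Damping by the residual comes from stabilized SQP (Wright, 1998). Passing from smooth to semialgebraic data through Taylor polynomials is the method of Yomdin (1983).

## A2 Addendum to Section 2: Proofs

### A2.1 Two lemmas

**Lemma 1.** *For symmetric $P,Q$, a vector $b$ solves (3) with output $a$ if and only if*

$$a=P(c-b),\qquad a'=Q(a'+tb),\qquad\text{where }a'=a-\epsilon b. \tag{6}$$

*For the matrices (2), this says*

$$a\in T_1,\quad a'\in T_2,\quad (I+H_1)a=\Pi_{T_1}(c-b),\quad H_2a'=\Pi_{T_2}b. \tag{7}$$

*At a split, $J_0$ is defined if and only if $W$ is invertible, and then $J_0=W^{-1}\Pi_T$. If in addition $T_1+T_2=\mathbb R^d$, then $K_t$ is invertible and $J_0=tPK_t^{-1}Q$.*

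*Proof.* The second equation in (6) is $(I-Q)a'=tQb$. Its component in $\ker(I-Q)$ says that $b\in\operatorname{range}N$. Its other component, multiplied by $(I-Q_{NN})^{-1}$, is (3). Substituting (2) gives (7).

Let $\epsilon=0$. Then (7) forces $a\in T$. For a given $a\in T$, a suitable $b$ exists exactly when

$$c-(I+H_1+H_2)a\in T_1^\perp+T_2^\perp=T^\perp,$$

that is, when $Wa=\Pi_Tc$. This proves the claim about $W$.

Finally, (6) with $\epsilon=0$ reads $K_tb=(I-Q)Pc$. If $W$ is invertible and $c=0$, then $a=0$, and (7) gives $b\perp T_1+T_2$. So transversality makes $K_t$ invertible, and $a=P\big(I-K_t^{-1}(I-Q)P\big)c=tPK_t^{-1}Qc$. ∎

**Lemma 2.** *Let $\Pi_S$ be single-valued and Lipschitz near $u$, and put $p=\Pi_S(u)$ and $\nu=u-p$. For $\delta>0$, let $\phi_\delta(\xi)=-\langle\nu,\xi\rangle/\delta$ if $p+\delta\xi\in S$, and $\phi_\delta(\xi)=+\infty$ otherwise. Let $G$ be symmetric and positive definite on a subspace $V$. Put $\phi(\xi)=\frac12\langle\xi,(G-I)\xi\rangle$ on $V$ and $\phi=+\infty$ off $V$.*

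*Then $D\Pi_S(u)$ exists and equals $G^{-1}\Pi_V$ if and only if both of the following hold as $\delta\downarrow0$:*

*(a) $\liminf\phi_\delta(\xi_\delta)\ge\phi(\xi)$ whenever $\xi_\delta\to\xi$;*

*(b) every $\xi\in V$ has approximations $\xi_\delta\to\xi$ with $\phi_\delta(\xi_\delta)\to\phi(\xi)$.*

*Proof.* Fix $h$, and put $\Psi_\delta(\xi)=\phi_\delta(\xi)+\frac12|\xi|^2-\langle h,\xi\rangle$. For $p+\delta\xi\in S$,

$$\tfrac12|u+\delta h-p-\delta\xi|^2=\tfrac12|\nu+\delta h|^2+\delta^2\Psi_\delta(\xi).$$

So the bounded quotients $(\Pi_S(u+\delta h)-p)/\delta$ minimize $\Psi_\delta$. Under (a) and (b), each cluster point minimizes $\frac12\langle\xi,G\xi\rangle-\langle h,\xi\rangle$ on $V$, and hence equals $G^{-1}\Pi_Vh$. For a Lipschitz map this gives Fréchet differentiability.

Conversely, since $\nabla\frac12\operatorname{dist}^2(\cdot,S)=\mathrm{id}-\Pi_S$ near $u$,

$$\min\Psi_\delta=-\delta^{-2}\int_0^\delta\langle h,\Pi_S(u+\tau h)-p\rangle\,d\tau\ \longrightarrow\ -\tfrac12\langle h,G^{-1}\Pi_Vh\rangle .$$

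Therefore $\liminf\phi_\delta(\xi_\delta)\ge\langle h,\xi\rangle-\frac12\langle h,G^{-1}\Pi_Vh\rangle-\frac12|\xi|^2$. The supremum over $h$ gives (a). The minimizers for $h=G\xi$ give (b). ∎

### A2.2 Proof of Theorem 1

Let $\phi_\delta$ be the function of Lemma 2 for $S=C$ and $u=y$. We show that every strict split gives the lower bound (a), and that osculation is what makes this bound attained.

*Step 1: dependence on the split.* Two splits differ by $(\mu,-\mu)$ with $\mu\perp T_1+T_2$. Passing from one to the other changes $\langle v,Wv\rangle$ by

$$-\langle\mu,\mathrm{II}_1(v,v)-\mathrm{II}_2(v,v)\rangle. \tag{8}$$

So (4) holds exactly when $W$ does not depend on the split.

*Step 2: the lower bound.* Take a strict split. By (F2), Lemma 2 applies to $C_1$ at $\bar y+n_1$ and to $C_2$ at $\bar y+tn_2$. The corresponding functions satisfy $\phi_\delta=\phi_\delta^1+\phi_\delta^2/t$. Hence, whenever $\xi_\delta\to\xi$,

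$$\liminf\phi_\delta(\xi_\delta)\ge\begin{cases}\frac12\langle\xi,(W-I)\xi\rangle,&\xi\in T,\\+\infty,&\xi\notin T.\end{cases} \tag{9}$$

*Step 3: statement 1 implies statement 2.* Let $v\in T$. By (4), some $w$ lies in both affine spaces $\mathrm{II}_i(v,v)+T_i$. Each $M_i$ then contains a curve of the form

$$\bar y+\delta v+\tfrac12\delta^2w+o(\delta^2).$$

By the error bound, $C$ contains points $\bar y+\delta\xi_\delta$ of the same form. Since $n\perp v$,

$$\phi_\delta(\xi_\delta)\to-\tfrac12\langle n_1+n_2,w\rangle=\tfrac12\langle v,(W-I)v\rangle .$$

By (F1), this limit is at least $-|n||v|^2/(2R)$, so $W\succ0$. Lemma 2 gives $D\Pi_C(y)=W^{-1}\Pi_T$. Step 1 extends this to every split.

*Step 4: the remaining implications.* Statement 2 implies statement 3 by Lemma 1.

Assume statement 3. Then $D\Pi_C(y)=W^{-1}\Pi_T$ for a strict split, and $W\succ0$ because metric projections are monotone. For each $v\in T$, Lemma 2(b) gives $\xi_\delta\to v$ with $\phi_\delta(\xi_\delta)\to\frac12\langle v,(W-I)v\rangle$.

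For small $\mu\perp T_1+T_2$, the split $(n_1+\mu,n_2-\mu)$ is also strict. Applying (9) to it shows that (8) is nonpositive. The same holds for $-\mu$, so (8) vanishes. This is (4). ∎

### A2.3 Proof of Theorem 2

For $M_1,M_2\in\mathfrak M$ and $0\le r\le d$, let $\mathcal E$ be the set of $y\in U$ at which this pair has a split and $\dim T=r$. There are countably many such sets. We differentiate within each of them.

*Step 1: difference quotients in $\mathcal E$.* Suppose $y,y_j\in\mathcal E$ and $0\ne\delta_j\to0$, with

$$(y_j-y)/\delta_j\to h,\qquad(\bar y_j-\bar y)/\delta_j\to v .$$

We claim that

$$v\in T\quad\text{and}\quad Wv=\Pi_Th\quad\text{for every split at }y. \tag{10}$$

Use (F3), and put $A_j=Dg(\bar y_j)$. From $g(\bar y_j)=0$ we get $Av=0$. Fix any $\lambda$ with $A^\top\lambda=n$. Since $y_j$ has a split,

$$\Pi_{\ker A_j}\,\frac{y_j-\bar y_j-A_j^\top\lambda}{\delta_j}=0 .$$

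The quotient tends to $h-v-\nabla^2(\lambda^\top g)(\bar y)v$. The matrices $A_j$ tend to $A$ and have the same rank as $A$, so $\Pi_{\ker A_j}\to\Pi_T$. This proves (10).

*Step 2: part (a).* At almost every $y\in\mathcal E$, the map $\Pi_C$ is differentiable by Rademacher's theorem, and every $h\in\mathbb R^d$ occurs in Step 1 by (F4). Thus $D\Pi_C(y)$ has range in $T$, and $W\,D\Pi_C(y)=\Pi_T$ for every split. So $W$ is onto, hence invertible, and the pair is valid.

*Step 3: part (b).* By (F1), both $y(\tau)$ and $\bar y(\tau)$ are differentiable almost everywhere. Each set $\{\tau:y(\tau)\in\mathcal E\}$ has at most countably many isolated points. At its other points of differentiability, (10) holds with $h=\dot y$ and $v=\dot{\bar y}$. Now apply Lemma 1.

*Step 4: part (c).* Let $M$ be an active manifold of $C_i$ at $p$. Choose a short vector $\nu\in\operatorname{ri}N_{C_i}(p)$. By (F2), some open ball $B\ni p+\nu$ with rational center and radius is mapped by $\Pi_{C_i}$ onto an open neighborhood of $p$ in $M$. Only countably many sets $\Pi_{C_i}(B)$ arise in this way. ∎

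### A2.4 Proof of Theorem 3

**Part (a).** Consider the continuous map

$$F(b,y')=\Pi_{C_1}(y'-b)-\Pi_{C_2}\big(\Pi_{C_1}(y'-b)+b\big).$$

At a zero of $F$, the point $p=\Pi_{C_1}(y'-b)$ lies in $C$ and $y'-p\in N_{C_1}(p)+N_{C_2}(p)$. Hence $p=\Pi_C(y')$.

Corank zero makes $K_1$ invertible, by (6). The chain rule gives

$$\beta+K_1^{-1}F(n_2+\beta,y+h)=K_1^{-1}(I-Q)Ph+o(|h|+|\beta|).$$

For a fixed large $L$ and small $h$, the left side maps the ball $|\beta|\le L|h|$ into itself. Brouwer's theorem gives a zero of $F$ with $\beta=K_1^{-1}(I-Q)Ph+o(|h|)$. Therefore

$$\Pi_C(y+h)=\bar y+P(h-\beta)+o(|h|)=\bar y+J_0h+o(|h|).$$

**Part (b).** Let $\mathcal B\subset\mathbb R^{2d}$ consist of the pairs $(y,n_2)$ for which $D=D\Pi_C(y)$ exists, the split is differentiable of corank one, and $J_0\ne D$. We show that the projection of $\mathcal B$ to the first factor is null.

*Step 1: tangents.* On $\mathcal B$ we have $\Pi_C(y)=\Pi_{C_1}(y-n_2)=\Pi_{C_2}(\Pi_C(y)+n_2)$. So the contingent cone of $\mathcal B$ at a point $\zeta\in\mathcal B$ lies in

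$$V_\zeta=\{(h,b):Dh=P(h-b)=Q(Dh+b)\}.$$

By (6), every $(h,b)\in V_\zeta$ has $h\in\ker(J_0-D)$, which is a proper subspace. If $h=0$, then $b\in\ker P\cap\ker Q$. Hence $\dim V_\zeta\le(d-1)+1=d$.

*Step 2: parametrization.* Choose a rational $d\times2d$ matrix $\Theta$ that is injective on $V_\zeta$. For some integer $j$,

$$|\zeta'-\zeta|\le j\,|\Theta(\zeta'-\zeta)|\qquad\text{for all }\zeta'\in\mathcal B\text{ with }|\zeta'-\zeta|\le1/j .$$

Sort the points of $\mathcal B$ by $(\Theta,j)$, and cut each class into countably many pieces of diameter at most $1/j$. On each piece, $\Theta$ has a Lipschitz inverse $\varphi:S\to\mathcal B$ with $S\subseteq\mathbb R^d$. Extend $\varphi$ to a Lipschitz map on $\mathbb R^d$.

*Step 3: the area formula.* By (F4), $\operatorname{range}D\varphi(x)\subseteq V_{\varphi(x)}$ for almost every $x\in S$. The first component of $\varphi$ is thus a Lipschitz map of $\mathbb R^d$ to itself whose Jacobian determinant vanishes almost everywhere on $S$. By the area formula, it maps $S$ to a null set.

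**Part (c).** We construct a convex set whose normals along a parabola trace a nonrectifiable curve.

*Step 1: the curve.* Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge1$, define $\theta_j\in(0,\pi/2]$ by $\cos\theta_j=(j-1)/(j+1)$, so that $\theta_j\to0$.

Start from $v_0\equiv1$ on $[0,1]$. On the four quarters of each grid interval of length $4^{1-j}$, obtain $v_j$ by multiplying $v_{j-1}$ by the respective entries of

$$\tfrac{j+1}{j}\,(1,\ e^{i\theta_j},\ e^{-i\theta_j},\ 1).$$

These factors have mean one, and $|v_j|=j+1$. The primitives $z_j(s)=\int_0^sv_j$ therefore satisfy $\|z_j-z_{j-1}\|_\infty\le4^{1-j}(1+j\theta_j)$. They converge to a continuous curve $z$, with

$$\|z-z_j\|_\infty=o(j4^{-j}). \tag{11}$$

A jump in the argument created at step $l$ is at most $2\theta_l$. Later steps leave it unchanged, because the outer quarters are not rotated.

Fix an irrational $x\in(0,1)$. At most nine breakpoints of $v_j$ lie within $4^{1-j}$ of $x$, and the steps at which they were created tend to infinity with $j$. Hence

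$$\sup_{|s-x|\le4^{1-j}}|v_j(s)-v_j(x)|=o(j). \tag{12}$$

*Step 2: the sets.* Put $\chi(r)=r^2\log(1+1/r)$ and $\chi(0)=0$. With $\alpha=1/(1+r)$, we have $\chi''(r)=-2\log(1-\alpha)-2\alpha-\alpha^2\ge0$. So $\chi$ is convex and increasing, $\chi'(0)=0$, and $\chi(r)/r^2\to\infty$ as $r\downarrow0$.

Define a finite convex function on $\mathbb R\times\mathbb R^2$ by

$$f(u,q)=\chi(|q|)+\max_{s\in[0,1]}\big\{su-\tfrac12s^2+\langle z(s),q\rangle\big\}.$$

Let $C_2=\operatorname{epi}f$ and $C_1=\{q=0\}$. For $x\in(0,1)$, the maximizer at $(x,0)$ is unique. So $f(x,0)=x^2/2$ and $\nabla f(x,0)=(x,z(x))$.

The inputs

$$y=(x,0,x^2/2)+\tau(x,0,-1)+(0,q_0,0),\qquad x\in(0,1),\ \tau>0,\ q_0\in\mathbb R^2,$$

form an open set. Each projects to $(x,0,x^2/2)$ and has a unique split, with $n_2=\tau(x,z(x),-1)$. Let $V$ be the line spanned by $(1,0,x)$. Differentiating the projection onto the parabola gives

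$$D\Pi_C(y)=\frac{1+x^2}{1+x^2+\tau}\,\Pi_V. \tag{13}$$

*Step 3: cancelling the curvature.* Let $x$ be irrational. The remainder of $f(x+a,q)$ after its linearization at $(x,0)$ is

$$\mathcal R(a,q)=\chi(|q|)+\max_s\big\{a(s-x)-\tfrac12(s-x)^2+\langle z(s)-z(x),q\rangle\big\}\ \ge\ \chi(|q|).$$

For $4^{-j-1}<|a|\le4^{-j}$, put $q(a)=-a\,v_j(x)/(j+1)^2$. Then $|q(a)|=|a|/(j+1)$ and $\chi(|q(a)|)=O(a^2/j)$.

By (11), replacing $z$ by $z_j$ changes the maximum by $o(a^2)$. After this replacement there are two cases.

* If $|s-x|\ge4|a|$, the expression in braces is at most $2|a||s-x|-\frac12(s-x)^2\le0$.
* If $|s-x|<4|a|$, then (12) gives $\langle z_j(s)-z_j(x),q(a)\rangle=-a(s-x)+o(a^2)$, uniformly in $s$.

Thus $q(a)=o(|a|)$ and $\mathcal R(a,q(a))=o(a^2)$.

*Step 4: the block Jacobian.* Apply Lemma 2 to $C_2$ at $\bar y+n_2$, with $G=I$ on $V$. For a feasible $\xi=(a,q,b)$,

$$\phi_\delta(\xi)=\tau\,\frac{b-xa-\langle z(x),q\rangle}{\delta}\ \ge\ \tau\,\frac{\mathcal R(\delta a,\delta q)}{\delta^2}\ \ge\ \tau\,\frac{\chi(\delta|q|)}{\delta^2}\ \ge\ 0 .$$

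If $\xi_\delta$ converges and $\phi_\delta(\xi_\delta)$ stays bounded along a subsequence, the limit has $q=0$ and $b=xa$. This gives (a). The points on the graph of $f$ above $(x+\delta a,q(\delta a))$ give (b), by Step 3.

Hence $Q=\Pi_V$. The matrix $P$ is the projector onto $C_1\supset V$. So the corank is two and $J_0=\Pi_V$, which differs from (13). ∎

## A3 Addendum to Section 3: Proofs

### A3.1 Proof of Theorem 4

We first bound the forward error, then the solution of the reduced system, and then its output. Use (F3). Here $T_i$ and $T$ refer to $\bar y$, while $\tilde T_i$ and $\tilde H_i$ refer to the state. All estimates are uniform over the states in the theorem.

*Step 1: the forward error.* Put $w=p_1-\bar y$. The multiplier $\lambda$ of the state is bounded. The vector $A^\top\lambda-n$ lies in $\operatorname{range}A^\top$ and has size $O(|w|+\rho)$. So some $\lambda^*$ satisfies $A^\top\lambda^*=n$ and $\lambda-\lambda^*=O(|w|+\rho)$. By validity, its matrix $W$ is a fixed invertible operator.

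The equations $g_i(p_i)=0$ give $Aw=O(|w|^2+\rho)$, and hence $w-\Pi_Tw=O(|w|^2+\rho)$. The residual bound gives $w+Dg(p_1)^\top\lambda-n=O(\rho)$. Expanding at $\bar y$ and projecting onto $T$ yields

$$W\Pi_Tw=O(\rho)+o(|w|).$$

For small $\delta_0$ it follows that $w=O(\rho)$. If $\rho=0$, the state is a split and we are done.

Otherwise put $\sigma=\rho+\omega(L\rho)$, with $L$ large enough that $|p_i-\bar y|\le L\rho$. Then

$$\Pi_{\tilde T_i}-\Pi_{T_i}=O(\rho),\qquad\Pi_T(I+\tilde H_1+\tilde H_2)|_T=W+O(\sigma). \tag{14}$$

*Step 2: the size of $b$.* Let $(a,a',b)$ solve (7) at the state, with $\epsilon=\rho$. By (7) and (14), both $\Pi_{T_i}b$ are $O(|a|+|c|+\rho|b|)$. So is $\Pi_{T_1+T_2}b$.

The vector $\rho b=a-a'$ is within $O(\rho)(|a|+|a'|)$ of $T_1+T_2$. The component of $b$ orthogonal to $T_1+T_2$ is therefore $O(|a|+\rho|b|)$. For small $\rho$, the two estimates give $b=O(|a|+|c|)$.

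*Step 3: the output.* It follows that $a$ is within $O(\rho)(|a|+|c|)$ of both $T_1$ and $T_2$, and hence of $T$. Add the last two equations of (7), project onto $T$, and use (14). This gives

$$a=W^{-1}\Pi_Tc+O(\sigma)(|a|+|c|).$$

For small $\delta_0$ the term in $|a|$ can be absorbed. Taking $c=0$ forces $a=b=0$, so $S_\rho$ is invertible. For general $c$, the same estimate is the stated bound. ∎

### A3.2 Proof of Theorem 5

The following lemma compares the damped solve with any approximate solution of (7).

**Lemma 3.** *Let $H_i\succeq0$, $t=1$ and $\epsilon>0$. Then $0\preceq J_\epsilon\preceq I$. Suppose that $d\times d$ matrices $X_1,X_2,B,E$ satisfy $|E|\le\frac12$ and*

$$\operatorname{range}X_i\subseteq T_i,\qquad(I+H_1)X_1=\Pi_{T_1}(I+E-B),\qquad H_2X_2=\Pi_{T_2}B .$$

*Then*

$$|J_\epsilon-X_1|\le|E|+7\big(\epsilon|B|^2+|X_1-X_2|^2/\epsilon\big).$$

*Proof.* Equation (7) gives

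$$\langle a,c\rangle=|a|^2+\langle a,H_1a\rangle+\langle a',H_2a'\rangle+\epsilon|b|^2\ge|a|^2,$$

which proves the first claim.

Put $V=I+E$ and $G=X_1-X_2-\epsilon B$. The hypotheses say that $X_1=P(V-B)$ and $(I-Q)X_2=QB$. Hence $B=NB$ and $NPV=S_\epsilon B+NG$. It follows that $J_\epsilon V-X_1=-PNS_\epsilon^{-1}NG$, and so

$$V^\top(J_\epsilon V-X_1)=-B^\top G-G^\top NS_\epsilon^{-1}NG .$$

Since $S_\epsilon\succeq\epsilon I$, the right side has norm at most $\frac72\big(\epsilon|B|^2+|X_1-X_2|^2/\epsilon\big)$. Finish with $|V^{-1}|\le2$ and $|J_\epsilon E|\le|E|$. ∎

**Part (a).** Implied constants depend only on $d,m,k,\Lambda$. The main work is a comparison at one scale.

*Claim.* Let $\ell,\eta\in(0,1]$. Outside a subset of $Y$ of volume $O(\eta)$, the following holds at every $y$ that has a bounded split. For any bounded states $s,s'$ of residual at most $\ell^k$, and any $\epsilon,\epsilon'\in[2^{-k}\ell^k,\ell^k]$,

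$$|J_\epsilon(s)-J_{\epsilon'}(s')|=O(\eta^{-2}\ell^{k-2}). \tag{15}$$

Steps 1–4 prove the claim, and Step 5 sums it over scales.

*Step 1: localization.* Put $w=p_1-\bar y$ and $e=p_1+n_1+n_2-y$. The normal-cone inequalities for the bounded split and for $s$ give, respectively,

$$\langle n,w\rangle\le\Lambda\ell^k,\qquad\langle n+e-w,w\rangle\ge-\Lambda\ell^k .$$

Thus $|w|^2$ and $\langle n,w\rangle$ are $O(\ell^k)$. The same holds for $s'$, so

$$\psi:=\tfrac12|y-p_1|^2-\tfrac12|y-p_1'|^2=O(\ell^k). \tag{16}$$

Cover $Y$ by $O(\ell^{-d})$ cubes of side $\ell$. Fix one cube $Y'$, and fix the four manifolds that carry $s$ and $s'$. It suffices to exclude volume $O(\eta\ell^d)$ from $Y'$. Let $p_0$ be the projection of the center of $Y'$ onto $C$. All points of both states lie within $O(\ell)$ of $p_0$.

*Step 2: a semialgebraic relaxation.* Let $\hat g_i$ be the Taylor polynomial of $g_i$ at $p_0$ of degree $k-1$. For the state $s$, write

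$$A_i=Dg_i(p_i),\qquad n_i=A_i^\top\lambda_i,\qquad\Gamma_i=\nabla^2(\lambda_i^\top g_i)(p_i).$$

The tuple $(p_i,\lambda_i,A_i,\Gamma_i)_{i=1,2}$ satisfies

$$\begin{gathered}
p_i-p_0=O(\ell),\quad \lambda_i,A_i,\Gamma_i=O(1),\quad A_iA_i^\top\succeq\Lambda^{-2}I,\quad \Gamma_i\succeq0\text{ on }\ker A_i,\\
\hat g_i(p_i)=O(\ell^k),\qquad p_1-p_2=O(\ell^k),\\
A_i-D\hat g_i(p_i)=O(\ell^{k-1}),\qquad\Gamma_i-\nabla^2(\lambda_i^\top\hat g_i)(p_i)=O(\ell^{k-2}),\\
\hat e:=p_1+\textstyle\sum_iD\hat g_i(p_i)^\top\lambda_i-y=O(\ell^{k-1}).
\end{gathered}\tag{17}$$

Fix the constants in (16) and (17), and consider all pairs of tuples that satisfy these conditions, with $\Gamma_i$ symmetric. Each tuple determines $T_i=\ker A_i$ and $H_i=\Pi_{T_i}\Gamma_i\Pi_{T_i}$. It therefore determines $J_\epsilon$, semialgebraically.

Put $\kappa=1/\eta$ and $\Delta=L_1\kappa^2\ell^{k-2}$, with $L_1$ to be chosen. Let $Z'$ be the set of $y\in Y'$ for which some such pair and some allowed dampings give matrices more than $\Delta$ apart. We show that $Z'$ has volume $O(\eta\ell^d)$. By Lemma 3, we may assume $\Delta<1$.

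Select such a pair and such dampings semialgebraically as functions of $y\in Z'$. Treat $Y'$, $\ell$, $\Delta$, $p_0$ and the Taylor coefficients as parameters of the selection. The selected maps then belong to finitely many fixed semialgebraic families, which do not depend on $L_1$.

*Step 3: differentiating the selection.* Apply (5) to $p_i$, $\lambda_i$, $\hat g_i(p_i)$, $p_1-p_2$ and $\hat e$, to their primed versions, and to $\psi$. Outside a set of volume $O(\eta\ell^d)$, the chain rule and (17) give

$$\begin{gathered}
Dp_i=O(\kappa),\qquad D\lambda_i=O(\kappa/\ell),\\
A_iDp_i,\ \ Dp_1-Dp_2,\ \ \nabla\psi=O(\kappa\ell^{k-1}),\\
Dp_1+\textstyle\sum_i(\Gamma_iDp_i+A_i^\top D\lambda_i)=I+O(\kappa\ell^{k-2}).
\end{gathered}\tag{18}$$

Set

$$X_i=\Pi_{T_i}Dp_i,\qquad B=\Gamma_2X_2+A_2^\top D\lambda_2,\qquad I+E=X_1+\Gamma_1X_1+A_1^\top D\lambda_1+B .$$

These matrices satisfy the identities in Lemma 3. Moreover,

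$$X_i-Dp_i=O(\kappa\ell^{k-1}),\qquad B=O(\kappa/\ell),\qquad E=O(\kappa\ell^{k-2}).$$

Since $\Delta<1$, a large $L_1$ ensures $|E|\le\frac12$. Lemma 3 now gives

$$J_\epsilon-Dp_1=O(\kappa^2\ell^{k-2}), \tag{19}$$

and likewise for the primed tuple.

*Step 4: comparing the two selections.* By (17), $y-p_1=\sum_iA_i^\top\lambda_i+O(\ell^{k-1})$. So (18) gives $Dp_1^\top(y-p_1)=O(\kappa\ell^{k-1})$, and the same holds for $p_1'$. Since

$$\nabla\psi=p_1'-p_1-Dp_1^\top(y-p_1)+Dp_1'^\top(y-p_1'),$$

we obtain $p_1-p_1'=O(\kappa\ell^{k-1})$.

Apply (5) to $p_1-p_1'$ on the semialgebraic set where this bound holds. Outside a further set of volume $O(\eta\ell^d)$, we get $Dp_1-Dp_1'=O(\kappa^2\ell^{k-2})$. For large $L_1$, this and (19) contradict the definition of $Z'$. Hence $Z'$ lies in the excluded sets, which proves (15).

*Step 5: summing over scales.* Apply the claim with $\ell_j=2^{-j}\rho^{1/k}$ and $\eta_j=c_0\eta\,2^{-j/4}$ for $j\ge0$. Choose $c_0$ so that the total excluded volume is at most $\eta$.

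Let $s^*$ be a bounded split. Compare $J_\rho(s)$ with $J_\rho(s^*)$ at scale $\ell_0$. Then compare $J_{\ell_j^k}(s^*)$ with $J_{\ell_{j+1}^k}(s^*)$ at scale $\ell_j$. Since $k\ge3$, the total error is

$$O\Big(\sum_j\eta_j^{-2}\ell_j^{k-2}\Big)=O(\eta^{-2}\rho^{1-2/k}).$$

Finally, $J_\epsilon(s^*)\to J_0(s^*)$ as $\epsilon\downarrow0$, because $S_0\succeq0$ and $\operatorname{range}NP\subseteq\operatorname{range}S_0$. By Theorem 2, $J_0(s^*)=D\Pi_C(y)$ off a null set.

**Part (b).** We give two instances that share the same states but have different Jacobians. Let $\ell=\rho^{1/k}$, $Y=[0,1]\times[-2,-1]$, and

$$f_0(x)=\tfrac12x^2,\qquad f_1(x)=f_0(x)+\tfrac14\ell^k\big(2+\sin(x/\ell)\big).$$

Both functions are convex. In instance $j\in\{0,1\}$, take $C_1=\operatorname{epi}f_0$ and $C_2=\operatorname{epi}f_j$, so that $C=\operatorname{epi}f_j$. Let $\mathfrak M$ consist of the interiors of the blocks and their boundary arcs over $(-2,2)$. After a fixed cut-off of the defining maps, the hypotheses hold with $m=4$ and with $\Lambda$ independent of $\ell$. Every $y\in Y$ has a bounded split.

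Take

$$p_1=\Pi_{C_1}(y),\qquad n_1=y-p_1,\qquad p_2=p_1+(0,\rho),\qquad n_2=0 .$$

In both instances $p_2$ is interior to $C_2$, so $Q=I$, and the residual is $\rho$. The rule therefore receives identical data.

The abscissa $x_j$ of the true projection solves $x-y_1+(f_j(x)-y_2)f_j'(x)=0$. The left side has $x$-derivative at least one, so $x_1-x_0=O(\ell^{k-1})$. Implicit differentiation gives

$$\operatorname{tr}D\Pi_C(y)=\frac{1+f_j'^2}{1+f_j'^2+(f_j-y_2)f_j''}\bigg|_{x=x_j}.$$

The two traces differ by at least $c_1\ell^{k-2}|\sin(x_0/\ell)|-O(\ell^{k-1})$, for a constant $c_1>0$.

On $Y$, the derivative $\partial x_0/\partial y_1$ lies between two positive constants. So for small $\ell$, we have $|\sin(x_0/\ell)|\ge\frac12$ on a fixed fraction of $Y$. At each such input, the rule has error at least a constant times $\ell^{k-2}=\rho^{1-2/k}$ in one of the two instances. One instance accounts for at least half of these inputs in outer measure. ∎
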